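\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}
\def\RR{\mathbb R}\def\CC{\mathbb C}\def\BB{\mathbb B}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\v{\mathbf v}
\def\w{\mathbf w}\def\p{\mathbf p}\def\q{\mathbf q}\def\e{\mathbf e}
\def\one{\mathbf 1}\def\cE{\mathcal E}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Least Chebyshev polynomials without a chord]{Least multivariate Chebyshev polynomials on sets without a diagonal chord}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A least Chebyshev polynomial of $\Omega\subset\RR^d$ has the smallest uniform norm on $\Omega$ among the polynomials of degree $n$ whose leading coefficients add up to $1$. For diagonally-determined sets and for convex bodies, one such polynomial is a multiple of the univariate Chebyshev polynomial of an affine function. Both results depend on a segment in $\Omega$, parallel to the diagonal, that joins two parallel supporting hyperplanes. We determine all compact sets for which the same conclusion holds in every degree, and find that no such segment is needed. We also prove a geometric sufficient condition, in terms of inscribed ellipsoids, whose constant is optimal in every dimension. It solves the problem exactly for every compact union of unit balls whose centers lie in a ball of radius $1/\sqrt2$, and for non-convex perturbations of smooth, positively curved convex bodies under an interior ball condition.
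\end{abstract}

\maketitle

\section{Introduction}

By Chebyshev's theorem, a monic polynomial of degree $n\ge1$ has uniform norm at least $2((b-a)/4)^n$ on $[a,b]$, with equality for a rescaling of $T_n(t)=\cos(n\arccos t)$. Dressler, Foucart, Joldes, de Klerk, Lasserre and Xu \cite{D} studied the following version of this extremal problem in several variables. Throughout, $\one$ is the all-ones vector, $|\cdot|$ is the Euclidean norm and $\BB$ is its closed unit ball.

\begin{defn}
Let $\Pi_n^d$ be the space of real polynomials of degree at most $n$ on $\RR^d$, and let $P_{[n]}$ be the homogeneous part of degree $n$ of $P\in\Pi^d_n$. Put $\Pi_n^*=\{P\in\Pi_n^d:P_{[n]}(\one)=1\}$ and, for a nonempty set $\Omega\subset\RR^d$,
\[
E_n(\Omega)=\inf_{P\in\Pi_n^*}\|P\|_\Omega,\qquad \|P\|_\Omega=\sup_{\x\in\Omega}|P(\x)|.
\]
A minimizer is a \emph{least Chebyshev polynomial} of degree $n$ on $\Omega$.
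\end{defn}

We say that $\Omega$ \emph{lies in the slab} $(\v,[a,b])$ if $a<b$, $\langle\v,\one\rangle=1$, and $\langle\v,\x\rangle\in[a,b]$ for all $\x\in\Omega$. In that case the polynomial
\begin{equation}\label{Pstar}
P_n^*=2\Big(\frac{b-a}4\Big)^nT_n\circ\ell,\qquad \ell(\x)=\frac{2\langle\v,\x\rangle-a-b}{b-a},
\end{equation}
belongs to $\Pi_n^*$ and has norm at most $2((b-a)/4)^n$. It is a least Chebyshev polynomial with exactly this norm, in every degree, if and only if
\begin{equation}\label{formula}
E_n(\Omega)=2\Big(\frac{b-a}4\Big)^n\qquad\text{for all }n\ge1.
\end{equation}
The main theorem of \cite{D} is that \eqref{formula} holds when $\Omega$ is \emph{diagonally-determined}, meaning that it lies in the slab and contains the segment $[a,b]\one$.

Convex sets had been treated earlier. For compact $\Omega$, let $\tau(\Omega)$ be the largest $s$ such that $\conv\Omega$ contains a translate of $[0,s]\one$. Following work of Rivlin and Shapiro \cite{RS} and of Kro\'o and Schmidt \cite{KS}, R\'ev\'esz and Sarantopoulos \cite{ReS} proved that every convex body satisfies
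\begin{equation}\label{chord}
E_n(\Omega)=2\Big(\frac{\tau(\Omega)}4\Big)^n\qquad\text{for all }n\ge1.
\end{equation}
In both results the lower bound comes from restricting polynomials to a translate of $[a,b]\one$ inside $\Omega$, which we call a \emph{spanning chord}. An arbitrarily shallow dent in the boundary can destroy all spanning chords, and then neither result applies.

\subsection*{Contribution}
We replace the chord by a condition that is both necessary and sufficient. Theorem \ref{main} shows that a compact set satisfies \eqref{formula} exactly when it carries a family of probability measures whose moments behave like those of a point moving along the diagonal. If \eqref{formula} fails in one degree, then it fails by an exponentially large factor in all large degrees.

Our second main result, Theorem \ref{ell}, is a geometric criterion: \eqref{formula} holds if $\Omega$ contains certain ellipsoids that join its points of contact with the two walls of the slab. The required width of the ellipsoids is optimal, and the case of width zero contains the theorem of \cite{D} and formula \eqref{chord} for convex bodies in $\RR^d$. As consequences, we obtain \eqref{chord} in every dimension for
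\begin{itemize}
\item every compact union of unit balls with centers in a ball of radius $1/\sqrt2$;
\item every compact union $\Omega$ of balls of radius $r\le1$ with $\BB\subset\Omega\subset(1+r/12)\BB$.
\end{itemize}
These sets need not have a spanning chord. In the second statement, $1/12$ cannot be replaced by any number greater than $1$.

\subsection*{Organization of this paper}
Section \ref{s2} introduces the new class of sets and gives first examples. The characterization is stated in Section \ref{s3}, and its proof is completed by duality in Section \ref{s4}. Section \ref{s5} contains the geometric criterion and its consequences, and Section \ref{s6} lists some remaining questions.

\section{Mean-determined sets}\label{s2}

For $\Omega$ in the slab $(\v,[a,b])$, we write
\[
\Omega_t=\{\x\in\Omega:\langle\v,\x\rangle=t\},\qquad \y(\x)=\x-\langle\v,\x\rangle\one .
\]

\begin{defn}\label{def}
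A set $\Omega$ lying in the slab $(\v,[a,b])$ is \emph{mean-determined} if there are probability measures $\mu_t$, $t\in[a,b]$, compactly supported in $\Omega_t$, such that for every multi-index $\alpha$ the function $t\mapsto\int\x^\alpha\,d\mu_t$ is a monic polynomial of degree $|\alpha|$.
\end{defn}

By linearity, this is the same as requiring that
\begin{equation}\label{mean}
\int P\,d\mu_t=P_{[n]}(\one)\,t^n+(\text{a polynomial in $t$ of degree}<n),\qquad P\in\Pi_n^d.
\end{equation}
A set with a spanning chord is mean-determined, as one sees by taking unit masses along the chord. Moments of order one and two give a partial converse.

\begin{lem}\label{mom}
If $\Omega$ is mean-determined, then $\int\y\,d\mu_t$ is constant and $\int|\y|^2d\mu_t$ is affine in $t$. If moreover all the sections $\Omega_t$ are convex, or if $\Omega_a$ and $\Omega_b$ are single points, then $\Omega$ has a spanning chord.
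\end{lem}

\begin{proof}
The first assertion follows from \eqref{mean}, since $\y(\one)=0$. Let $\y_0=\int\y\,d\mu_t$. The barycenter of $\mu_t$ is $\y_0+t\one$, and it lies in $\Omega_t$ if that set is convex. If $\Omega_a$ and $\Omega_b$ are points, the affine function $\int|\y-\y_0|^2d\mu_t$ vanishes at $a$ and $b$. It then vanishes identically, so $\mu_t$ is the unit mass at $\y_0+t\one$.
\end{proof}

In general, other curves can take the place of the chord.

\begin{prop}\label{rev}
Let $\Omega$ lie in the slab $(\v,[a,b])$. Suppose that $\Omega$ contains the points $t\one\pm\sqrt{L(t)}\,\e$, $t\in[a,b]$, where $\e\perp\v$ and $L\ge0$ is affine. Then $\Omega$ is mean-determined. In particular, for $d\ge2$, a solid of revolution with sections $\Omega_t=\{f(t)\le|\y|^2\le g(t)\}$, where $f\ge0$, is mean-determined if and only if $f\le L\le g$ on $[a,b]$ for some affine $L$.
\end{prop}

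\begin{proof}
Let $\mu_t$ give mass $1/2$ to each of the two points. In $\int\x^\alpha d\mu_t$ the odd powers of $\sqrt L$ cancel. What remains is $t^{|\alpha|}$ plus multiples of $t^{|\alpha|-2k}L^k$ with $k\ge1$, which have lower degree. The necessity in the last assertion follows from Lemma \ref{mom}.
\end{proof}

\begin{exam}\label{card}
In $\RR^2$, put $t=(x_1+x_2)/2$, $y=(x_1-x_2)/2$ and $R=\sqrt{t^2+y^2}$. The cardioid $\Omega=\{R^2-t\le R\}$ lies in the slab $-1/4\le t\le2$. It has no spanning chord, because its diagonal is $[0,2]\one$ and $\Omega_2=\{2\cdot\one\}$. On the parabola $y^2=(2-t)/12$, however,
\[
144\big(R^2-(R^2-t)^2\big)=(2-t)(4t+1)(36t^2-15t+10)\ge0\quad\text{for }-\tfrac14\le t\le2.
\]
Hence $\Omega$ is mean-determined, and Theorem \ref{main} will give $E_n(\Omega)=2(9/16)^n$.
\end{exam}

\section{Least Chebyshev polynomial for a mean-determined set}\label{s3}

We begin with a lower bound that, for $d=1$, is Schiefermayr's inequality \cite{Sch}. The device of composing with $T_k$ is also standard in one variable.

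\begin{lem}\label{comp}
If $E_1(\Omega)<\infty$, then $c(\Omega)=\lim_nE_n(\Omega)^{1/n}$ exists, and $E_n(\Omega)\ge2c(\Omega)^n$ for all $n\ge1$.
\end{lem}

\begin{proof}
Taking products gives $E_{m+n}\le E_mE_n$, so the limit exists. If $F\in\Pi_n^*$ and $h>0$ satisfy $\|F\|_\Omega\le h$, then $2(h/2)^kT_k(F/h)\in\Pi_{kn}^*$, and therefore
\begin{equation}\label{compose}
E_{kn}(\Omega)\le2(h/2)^k.
\end{equation}
Taking $k$th roots and letting $k\to\infty$ gives $c(\Omega)^n\le h/2$. Now let $h\downarrow E_n(\Omega)$.
\end{proof}

Recall that the \emph{polynomial hull} of a compact set $Y\subset\CC^N$ consists of the points $\z$ with $|G(\z)|\le\max_Y|G|$ for all complex polynomials $G$.

\begin{thm}\label{main}
Let $\Omega$ be a compact set lying in the slab $(\v,[a,b])$. The following are equivalent.
\begin{enumerate}
\item[(i)] Formula \eqref{formula} holds, so $P_n^*$ is a least Chebyshev polynomial for every $n$.
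\item[(ii)] $c(\Omega)=(b-a)/4$.
\item[(iii)] $\Omega$ is mean-determined.
\item[(iv)] The point $(0,\frac{b-a}4\one)\in\CC^{d+1}$ belongs to the polynomial hull of
\[
\widetilde\Omega=\{(\zeta,\zeta\x):\x\in\Omega,\ |\zeta|=1,\ \operatorname{Re}\zeta=\ell(\x)\}.
\]
\end{enumerate}
The implication {\rm(iii)}$\Rightarrow${\rm(i)} does not require compactness.
\end{thm}

\begin{proof}
By \eqref{Pstar}, we always have $E_n\le2((b-a)/4)^n$. Hence (i) and (ii) are equivalent by Lemma \ref{comp}.

Assume (iii) and let $P\in\Pi_n^*$. By \eqref{mean}, $\int P\,d\mu_t$ is a monic polynomial of degree $n$, and it is bounded by $\|P\|_\Omega$ on $[a,b]$. Chebyshev's theorem gives (i).

Assume (iv) and let $P\in\Pi_n^*$. The homogeneous polynomial $G(z_0,\z)=z_0^nP(\z/z_0)$ is bounded by $\|P\|_\Omega$ on $\widetilde\Omega$, and $G(0,\frac{b-a}4\one)=((b-a)/4)^n$. This gives (ii).

It remains to deduce (iii) and (iv) from (ii), which is done in Section \ref{s4}.
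\end{proof}

In particular, if the equality in \eqref{formula} holds for infinitely many $n$, then it holds for all $n$. Otherwise $c(\Omega)<(b-a)/4$, and $E_n(\Omega)/((b-a)/4)^n$ tends to zero exponentially.

\section{The dual framework}\label{s4}

We construct the measures of Definition \ref{def} from dual solutions of high degree. The argument describes every case of equality in Lemma \ref{comp} for compact sets with $c(\Omega)>0$, so we give it in that generality. For $d=1$, the description of the equality cases as polynomial preimages of an interval is due to Totik \cite{T}.

\begin{thm}\label{dual}
Let $\Omega$ be compact, and let $F\in\Pi_m^*$ and $h>0$ satisfy $\|F\|_\Omega\le h$. The following are equivalent.
\begin{enumerate}
\item[(i)] $h=2c(\Omega)^m$.
\item[(ii)] There are probability measures $\mu_s$ on $\Omega\cap\{F=s\}$, $s\in[-h,h]$, such that for all $k\ge1$ and $P\in\Pi^*_{km}$ the function $s\mapsto\int P\,d\mu_s$ is a monic polynomial of degree $k$.
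\end{enumerate}
In this case $2(h/2)^kT_k(F/h)$ is a least Chebyshev polynomial of degree $km$ for every $k\ge1$.
\end{thm}

\begin{proof}
Either condition implies
\begin{equation}\label{Ekm}
E_{km}=2(h/2)^k\qquad(k\ge1).
\end{equation}
Indeed, the upper bound is \eqref{compose}. The lower bound follows from Lemma \ref{comp} under (i), and from Chebyshev's theorem under (ii). Since \eqref{Ekm} implies (i) and the last assertion, it suffices to derive (ii) from \eqref{Ekm}. Put $f=F/h$.

The functional $P\mapsto E_{km}P_{[km]}(\one)$ on $\Pi^d_{km}$ is bounded by $\|P\|_\Omega$. By the Hahn--Banach and Riesz theorems, it is represented by a signed measure $\nu_k$ on $\Omega$ of total variation at most $1$. The leading part of $T_k(f)$ takes the value $1/E_{km}$ at $\one$, so $\int T_k(f)\,d\nu_k=1$. As $|T_k(f)|\le1$, it follows that $\sigma_k=|\nu_k|$ is a probability measure, that $\nu_k=T_k(f)\sigma_k$, and that $|T_k(f)|=1$ almost everywhere for $\sigma_k$.

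Let $0\le j<k$ and $Q\in\Pi^d_{jm}$. The addition formula for the cosine shows that $T_j=T_kT_{k-j}$ at the points of $[-1,1]$ where $|T_k|=1$. Therefore
\[
\int Q\,T_j(f)\,d\sigma_k=\int Q\,T_{k-j}(f)\,d\nu_k=\frac{E_{km}}{E_{(k-j)m}}\,Q_{[jm]}(\one).
\]
The ratio equals $(h/2)^j$, independently of $k$. A weak$^*$ limit point $\sigma$ of the sequence $(\sigma_k)$ thus satisfies
\begin{equation}\label{repr}
\int Q\,T_j(f)\,d\sigma=(h/2)^jQ_{[jm]}(\one)\qquad(j\ge0,\ Q\in\Pi^d_{jm}).
\end{equation}

Taking $Q=1$ shows that the image of $\sigma$ under $F$ is the arcsine distribution $\omega$ on $[-h,h]$. Disintegrate $\sigma=\int\mu_s\,d\omega(s)$, where $\mu_s$ is a probability measure on $\Omega\cap\{F=s\}$ for almost every $s$. Let $P\in\Pi^d_{km}$ with $k\ge1$. By \eqref{repr}, the bounded function $s\mapsto\int P\,d\mu_s$ is orthogonal in $L^2(\omega)$ to $T_j(s/h)$ for all $j>k$, and its inner product with $T_k(s/h)$ is $(h/2)^kP_{[km]}(\one)$. Since $\int T_k(s/h)^2d\omega=1/2$, it agrees almost everywhere with a polynomial of degree at most $k$ in which $s^k$ has coefficient $P_{[km]}(\one)$.

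There are countably many monomials, so one null set serves for all $P$. For $s$ in this null set, redefine $\mu_s$ as a weak$^*$ limit point of $\mu_{s_i}$, where $s_i\to s$ from outside the null set. The support condition and the polynomial identities pass to the limit, and (ii) follows.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Assume that $c(\Omega)=(b-a)/4$. Apply Theorem \ref{dual} with $m=1$, $F=\langle\v,\cdot\rangle-(a+b)/2$ and $h=(b-a)/2$, so that $f=\ell$. After a shift of the parameter, this gives (iii).

For (iv), lift $\sigma$ to a probability measure $\widetilde\sigma$ on $\widetilde\Omega$ by giving equal weight to the two values $\zeta=e^{\pm i\arccos\ell(\x)}$. If $G$ is homogeneous of degree $j$, then $G(\zeta,\zeta\x)=\zeta^jG(1,\x)$, and \eqref{repr} gives
\[
\int G\,d\widetilde\sigma=\int T_j(\ell(\x))\,G(1,\x)\,d\sigma=G\big(0,\tfrac{b-a}4\one\big).
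\]
By linearity, the two outer terms agree for every polynomial $G$, which proves (iv).
\end{proof}

\section{Detecting the mean-determined property}\label{s5}

\subsection{A criterion with inscribed ellipsoids}
For $\p,\q\in\RR^d$ and $\rho\ge0$, let
\[
\cE_\rho(\p,\q)=\big\{u\p+(1-u)\q+\sqrt{u(1-u)}\,\w:\ 0\le u\le1,\ \w\perp\v,\ |\w|\le\rho\big\}.
\]
When $\p$ and $\q$ lie on opposite walls of the slab, this is a solid ellipsoid that touches the walls at $\p$ and $\q$, and its middle section has diameter $\rho$. For $\rho=0$ it is a segment.

\begin{thm}\label{ell}
Let $\Omega$ be any set lying in the slab $(\v,[a,b])$. Let $C_+\subset\Omega_b$ and $C_-\subset\Omega_a$ be finite sets with
\begin{equation}\label{contact}
(b-a)\one\in\conv C_+-\conv C_-,
\end{equation}
and suppose that $C_+-C_-$ is contained in a closed ball of radius $\rho$. If
\[
\cE_\rho(\p,\q)\subset\Omega\qquad\text{for all }\p\in C_+,\ \q\in C_-,
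\]
then $\Omega$ is mean-determined, and \eqref{formula} holds. For each $d\ge2$, the statement becomes false if $\cE_\rho$ is replaced by $\cE_{\kappa\rho}$ with any $\kappa<1$.
\end{thm}

For diagonally-determined sets one takes $C_+=\{b\one\}$, $C_-=\{a\one\}$ and $\rho=0$. In general, the axes $\p-\q$ of the ellipsoids are not parallel to $\one$, and we reach that direction by way of complex directions. Polynomial estimates along inscribed ellipses and their complexifications are a known tool for convex bodies \cite{Sa,BLM}, as are analytic discs for more general sets \cite{LS}. The next lemma uses a rational curve that passes from one ellipsoid to another.

\begin{lem}\label{curve}
Let $\p_1,\p_2,\q\in\RR^d$, and suppose that $\e=\p_1-\p_2$ and $\w$ are orthogonal to $\v$. Let $\lambda_1,\lambda_2\ge0$ satisfy $\lambda_1+\lambda_2=1$ and $|\w|^2+\lambda_1\lambda_2|\e|^2\le\rho^2$. Then every $P\in\Pi_n^d$ satisfies
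\[
\big|P_{[n]}(\lambda_1\p_1+\lambda_2\p_2-\q+i\w)\big|\le4^n\|P\|_{\cE_\rho(\p_1,\q)\cup\cE_\rho(\p_2,\q)}.
\]
\end{lem}

\begin{proof}
Choose $\beta\in\RR$ with $\beta|\e|^2=-2\langle\w,\e\rangle$, and define rational functions of $\xi$ by
\begin{gather*}
S_1=\lambda_1\xi,\qquad S_2=\lambda_2\frac{\beta\xi-1}{\xi+\beta},\qquad S=S_1+S_2=\frac{\lambda_1\xi^2+\beta\xi-\lambda_2}{\xi+\beta},\\
Z=S_1(\p_1-\q)+S_2(\p_2-\q)-\w,\qquad \gamma=\q+\frac{S}{1+S^2}\,Z.
\end{gather*}

We first show that $\gamma(\xi)$ lies in one of the two ellipsoids for real $\xi\ne-\beta$. Put $u=S^2/(1+S^2)$, so that $S/(1+S^2)=\pm\sqrt{u(1-u)}$. We have
\[
Z=S(\p_2-\q)+(S_1\e-\w)=S(\p_1-\q)+(-S_2\e-\w).
\]
It therefore suffices to show that $|s\e-\w|\le\rho$ for $s=S_1$ or for $s=-S_2$. By the choice of $\beta$,
\[
|s\e-\w|^2\le\rho^2+|\e|^2g(s),\qquad g(s)=s^2+\beta s-\lambda_1\lambda_2.
\]
Substitution gives
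\[
g(S_1)=\lambda_1(\xi+\beta)S,\qquad g(-S_2)=-\lambda_2\frac{1+\beta^2}{\xi+\beta}\,S.
\]
The product of these two numbers is nonpositive, so one of them is nonpositive, as required.

Now let $G(z_0,\z)=z_0^nP(\z/z_0)$ and consider the rational function
\[
H=\Big(\frac{S-i}{S+i}\Big)^nP(\gamma)=G\Big(\frac{S-i}{S+i},\ \frac{S-i}{S+i}\,\q+\frac{S}{(S+i)^2}\,Z\Big).
\]
The maps $\xi\mapsto\xi$ and $\xi\mapsto(\beta\xi-1)/(\xi+\beta)$ preserve the open upper half-plane and fix $i$. Hence $\operatorname{Im}S>0$ there, and $H$ has no pole there. On the real line, $|H|$ is bounded by the norm of $P$ on the two ellipsoids. So $H$ has no pole on $\RR\cup\{\infty\}$ either, and the maximum principle bounds $|H(i)|$ by the same norm.

At $\xi=i$ we have $S=i$ and $Z=i\z$, where $\z=\lambda_1\p_1+\lambda_2\p_2-\q+i\w$. Thus $H(i)=G(0,\z/4)=4^{-n}P_{[n]}(\z)$.
\end{proof}

To pass from three contact points to any number, we eliminate weights as in the usual proof of Carath\'eodory's theorem. The elimination is carried out along a complex quadric, which keeps the imaginary part under control.

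\begin{proof}[Proof of Theorem \ref{ell}]
We may replace $\Omega$ by the union of the ellipsoids, which is compact. By Theorem \ref{main}, it is then enough to prove that
\begin{equation}\label{goal}
(b-a)^n\le4^n\|P\|_\Omega\qquad(n\ge1,\ P\in\Pi_n^*).
\end{equation}
Let $\mathbf c$ be the center of the ball containing $C_+-C_-$, and put
\[
\mathcal Q=\Big\{\z\in\CC^d:\sum_{j=1}^d(z_j-c_j)^2=|(b-a)\one-\mathbf c|^2\Big\}.
\]
Taking real parts shows that
\begin{equation}\label{imag}
|\operatorname{Im}\z|\le|\operatorname{Re}\z-\mathbf c|\qquad(\z\in\mathcal Q).
\end{equation}
Let $\Delta$ be the set of nonnegative vectors $\theta$, indexed by $C_+\cup C_-$, whose entries add up to $1$ on each of $C_+$ and $C_-$. Define the linear map $M\theta=\sum_{\p\in C_+}\theta_\p\p-\sum_{\q\in C_-}\theta_\q\q$ and the set
\[
X=\{(\theta,\w)\in\Delta\times\v^\perp:M\theta+i\w\in\mathcal Q\}.
\]
This set is compact by \eqref{imag}. By \eqref{contact}, it contains a pair with $M\theta+i\w=(b-a)\one$. Among the maximizers of $|P_{[n]}(M\theta+i\w)|$ on $X$, choose one for which $|\theta|$ is largest, and put $\z=M\theta+i\w$. Then $|P_{[n]}(\z)|\ge(b-a)^n$.

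We claim that $\theta$ has at most three nonzero entries. Otherwise there is a two-dimensional real space $V$ of vectors that are supported in the support of $\theta$ and whose entries add up to $0$ on each of $C_+$ and $C_-$. Note that $MV\subset\v^\perp$. The set
\[
\{\zeta\in V+iV:\z+M\zeta\in\mathcal Q\}
\]
is the zero set of a polynomial of degree at most two in two complex variables, and it contains $0$. Either it contains a complex line through $0$, or it is a smooth conic. In both cases it contains the image of a nonconstant holomorphic map $\zeta(s)$, defined near $0\in\CC$, with $\zeta(0)=0$.

For small $s$, the pair $(\theta+\operatorname{Re}\zeta(s),\,\w+M\operatorname{Im}\zeta(s))$ belongs to $X$. The holomorphic function $P_{[n]}(\z+M\zeta(s))$ therefore has a local maximum of its modulus at $0$, and so it is constant. All these pairs are thus maximizers. But $\operatorname{Re}\zeta$ is harmonic, nonconstant, and zero at $0$, so the mean of $|\theta+\operatorname{Re}\zeta(s)|^2$ over a small circle about $0$ exceeds $|\theta|^2$. This contradicts the choice of $\theta$ and proves the claim.

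Suppose first that $\theta$ has a single nonzero entry on $C_-$. Then $M\theta=\lambda_1\p_1+\lambda_2\p_2-\q$ is a convex combination of $\p_1-\q$ and $\p_2-\q$, where $\p_1,\p_2\in C_+$ may coincide and $\q\in C_-$. By \eqref{imag},
\[
|\w|^2+\lambda_1\lambda_2|\p_1-\p_2|^2\le|M\theta-\mathbf c|^2+\lambda_1\lambda_2|\p_1-\p_2|^2=\sum_{j=1}^2\lambda_j|\p_j-\q-\mathbf c|^2\le\rho^2.
\]
Lemma \ref{curve} gives $|P_{[n]}(\z)|\le4^n\|P\|_\Omega$, and \eqref{goal} follows. In the remaining case, $\theta$ has a single nonzero entry on $C_+$. The same argument then applies to $-\z$, with $C_+$ and $C_-$ interchanged and $\mathbf c$ replaced by $-\mathbf c$.

It remains to show that the radius is optimal. Take $\rho>0$, $0\le\kappa<1$, a unit vector $\e\perp\v$, and the sets $C_-=\{a\one\}$ and $C_+=\{b\one\pm\rho\e\}$. Let $\Omega$ be the union of the two ellipsoids $\cE_{\kappa\rho}(\p,\q)$. If \eqref{formula} held, then Theorem \ref{main} and Lemma \ref{mom} would give $\int|\y|^2d\mu_t=u\rho^2$ for $t=a+u(b-a)$. But $|\y|\le u\rho+\kappa\rho\sqrt u$ on $\Omega_t$, and this is less than $\rho\sqrt u$ for small $u>0$.
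\end{proof}

\subsection{Unions of balls and shallow dents}
Condition \eqref{contact} can always be met when $\Omega$ is compact and $\tau=\tau(\Omega)>0$. To see this, let $\Gamma=\conv\Omega$. The point $\tau\one$ lies on the relative boundary of the symmetric convex set $\Gamma-\Gamma$. Hence there is a vector $\v$ with $\langle\v,\one\rangle=1$ and $\langle\v,\cdot\rangle\le\tau$ on $\Gamma-\Gamma$. Write $\tau\one=\bar\p-\bar\q$ with $\bar\p,\bar\q\in\Gamma$, and put $a=\langle\v,\bar\q\rangle$ and $b=\langle\v,\bar\p\rangle$. Then $\Omega$ lies in the slab $(\v,[a,b])$, and $b-a=\tau$. Expressing $\bar\p$ and $\bar\q$ as convex combinations of extreme points of $\Gamma$, with positive weights, gives sets $C_+\subset\Omega_b$ and $C_-\subset\Omega_a$ that satisfy \eqref{contact}.

We use these choices in the next two proofs, and we put $\hat\v=\v/|\v|$. For this slab, \eqref{formula} is the same as \eqref{chord}, and \eqref{Pstar} is the resulting least Chebyshev polynomial.

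\begin{cor}\label{balls}
Let $r>0$, and let $Y\subset\RR^d$ be a nonempty compact set contained in a closed ball of radius $r/\sqrt2$. Then $\Omega=Y+r\BB$ satisfies \eqref{chord}.
\end{cor}

\begin{proof}
The contact points have the form $\p=\p'+r\hat\v$ and $\q=\q'-r\hat\v$ with $\p',\q'\in Y$. We may therefore take $\rho=\sqrt2\,r$, and we also have $|\p'-\q'|\le\sqrt2\,r$. For a point $\x=u\p+(1-u)\q+\sqrt{u(1-u)}\,\w$ of $\cE_\rho(\p,\q)$,
\begin{align*}
u|\x-\p'|^2+(1-u)|\x-\q'|^2&=|\x-u\p'-(1-u)\q'|^2+u(1-u)|\p'-\q'|^2\\
&=(2u-1)^2r^2+u(1-u)\big(|\w|^2+|\p'-\q'|^2\big)\le r^2.
\end{align*}
So $\x$ is within distance $r$ of $\p'$ or of $\q'$, and Theorem \ref{ell} applies.
\end{proof}

\begin{exam}
Let $\e=\one/\sqrt d$, and let $\e'$ be a unit vector orthogonal to $\e$. The union of the unit balls centered at $0$ and $(\e\pm\e')/2$ has $E_n=2(5/(8\sqrt d))^n$. Its longest chord in the direction $\one$ is shorter than that of its convex hull, since the latter joins $-\e$ to $3\e/2$ and $3\e/2\notin\Omega$.
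\end{exam}

We say that a compact set $\Omega$ satisfies the \emph{$r$-ball condition} if each extreme point of $\conv\Omega$ lies in a closed ball of radius $r$ contained in $\Omega$. Every compact union of closed balls of radius $r$ has this property.

\begin{prop}\label{dent}
Let $K=K_0+R\BB$, where $K_0$ is compact and convex and $R>0$. Let $\Omega$ be a compact set of diameter at most $D$ that satisfies the $r$-ball condition and $K\subset\Omega\subset K+\delta\BB$. Suppose that the intersection of $\Omega$ with each of its supporting hyperplanes lies in a ball of radius $\varepsilon<R$. If
\begin{equation}\label{small}
\frac{D\eta}{\sqrt2\,(R-\varepsilon)}+2\varepsilon\le2\sqrt{rR},\qquad\text{where }\eta=\sqrt{2R\delta+\delta^2},
\end{equation}
then $\Omega$ satisfies \eqref{chord}.
\end{prop}

\begin{proof}
We apply Theorem \ref{ell} with $\rho=2\varepsilon$. Let $\p\in C_+$ and $\q\in C_-$. A point of $\cE_\rho(\p,\q)$ has the form $\x=u\p+(1-u)\q+s\w$, where $s=2\sqrt{u(1-u)}$, $\w\perp\v$ and $|\w|\le\varepsilon$.

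Write $\p=\p_0+\mathbf f$ and $\q=\q_0+\mathbf g$, with $\p_0,\q_0\in K_0$ and $|\mathbf f|,|\mathbf g|\le R+\delta$. Since $\p_0+R\hat\v$ and $\q_0-R\hat\v$ belong to $\Omega$, we have $\langle\mathbf f,\hat\v\rangle\ge R$ and $\langle\mathbf g,\hat\v\rangle\le-R$. Consequently $|\mathbf f-\mathbf g|\ge2R$, and the components of $\mathbf f$ and $\mathbf g$ orthogonal to $\v$ have norm at most $\eta$. Using
\[
|u\mathbf f+(1-u)\mathbf g|^2=u|\mathbf f|^2+(1-u)|\mathbf g|^2-u(1-u)|\mathbf f-\mathbf g|^2,
\]
we obtain
\[
|\x-u\p_0-(1-u)\q_0|^2\le R^2-R^2s^2+(\eta+s\varepsilon)^2.
\]
Hence $\x\in K\subset\Omega$ whenever $s\ge\eta/(R-\varepsilon)$.

Now let $s<\eta/(R-\varepsilon)$. By symmetry we may assume $u\le1/2$, so that $\sqrt u\le s/\sqrt2$. By \eqref{small},
\[
|\x-\q|\le\sqrt u\,(D\sqrt u+2\varepsilon)\le2\sqrt{urR}.
\]
Also $\langle\x-\q,\hat\v\rangle=u\langle\p-\q,\hat\v\rangle\ge2uR$, because the slab contains a ball of radius $R$. Thus $|\x-\q|^2\le2r\langle\x-\q,\hat\v\rangle$, which means that $\x\in\q+r\hat\v+r\BB$. This is the only ball of radius $r$ that contains $\q$ and can lie in the slab, so it is contained in $\Omega$.
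\end{proof}

\begin{cor}\label{stable}
Let $\Omega$ be a compact set satisfying the $r$-ball condition.
\begin{enumerate}
\item[(i)] If $r\le1$ and $\BB\subset\Omega\subset(1+r/12)\BB$, then \eqref{chord} holds.
\item[(ii)] Let $K$ be a convex body with $C^2$ boundary of positive curvature. There is $\delta=\delta(K,r)>0$ such that \eqref{chord} holds whenever $K\subset\Omega\subset K+\delta\BB$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), take $R=1$, $\delta=r/12$ and $D=2(1+\delta)$. A supporting hyperplane of $\Omega$ is at distance at least $1$ from the origin, so we may take $\varepsilon=\eta$. Since $\eta\le\frac5{12}\sqrt r\le\frac5{12}$, the left side of \eqref{small} is at most
\[
2\eta\Big(1+\frac{13}{7\sqrt2}\Big)\le2\sqrt r.
\]

For (ii), Blaschke's rolling theorem \cite[Section 3.2]{Schn} gives $K=K_0+R\BB$ for some compact convex $K_0$ and some $R>0$. A supporting hyperplane of $\Omega$ misses the interior of $K$. The diameter of its intersection with $K+\delta\BB$ therefore tends to zero with $\delta$, uniformly in the hyperplane. Otherwise a limiting hyperplane would support $K$ at two distinct points, contrary to strict convexity. So \eqref{small} holds for small $\delta$.
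\end{proof}

\begin{exam}
Let $d\ge2$ and $\kappa>1$. We show that part (i) fails with $\kappa r$ in place of $r/12$. With $\e,\e'$ as above and $r$ small, let $\Omega$ be the union of $\BB$ and the three balls of radius $r$ centered at $-\e$ and $\alpha\e\pm\beta\e'$, where
\[
\alpha=1-r+r^2,\qquad\alpha^2+\beta^2=(1+(\kappa-1)r)^2.
\]
Then $\Omega\subset(1+\kappa r)\BB$ and $\beta^2=2\kappa r+O(r^2)$. The set $\Omega$ lies in the slab $-1-r\le\langle\e,\x\rangle\le1+r^2$, and $\conv\Omega$ has a spanning chord on the axis $\RR\e$. On the two walls, $|\y|$ equals $0$ and $\beta$, respectively.

If \eqref{chord} held, then by Theorem \ref{main} and Lemma \ref{mom} the mean of $|\y|^2$ on the section $\langle\e,\x\rangle=-1$ would be
\[
\frac{\beta^2r}{2+r+r^2}=\kappa r^2+O(r^3).
\]
This is impossible for small $r$, since $|\y|\le r$ on that section.
\end{exam}

\section{Conclusion and discussion}\label{s6}

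Theorem \ref{main} identifies the compact sets on which the closed-form solution of \cite{D} is valid in all degrees. Theorem \ref{ell} shows that they include large families with no spanning chord. The vector $\one$ plays no special role: the hypotheses of Corollaries \ref{balls} and \ref{stable} are invariant under rotations, so their conclusions hold for the normalization $P_{[n]}(\e)=1$ in every direction $\e$ at once.

Several questions remain. The ellipsoid criterion has the best possible constant but is not necessary, as a parabolic arc from Proposition \ref{rev} shows. The set $\widetilde\Omega$ is fibered over the unit circle, and the theory of such hulls, which was developed for convex fibers in \cite{AW}, may lead to a fully geometric form of Theorem \ref{main}. We have not determined the optimal constant in Corollary \ref{stable}(i), which lies between $1/12$ and $1$. Finally, when the inequality of Lemma \ref{comp} is strict in every degree, our results do not give the value of $E_n(\Omega)$.

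\end{document}
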